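# Lower Bounds for Certifying the Unboundedness of Convex Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a polyhedron, Eaves' theorem certifies that a convex quadratic function is unbounded from below by one direction, which can be checked at a cost linear in the size of the data. Nguyen, Nguyen and Sheu extended the theorem to convex quadratic constraints. We show that no such extension can keep the linear cost. Our model is an algebraic computation tree that may guess any real certificate and must be correct for all feasible convex instances with real data and a given sparsity pattern. For data of size $s$ with $k$ nonlinear constraints, $k$ large, certifying unboundedness takes $\Omega(s\log k)$ operations in the worst case, while $O(ks)$ suffice. For $n$ variables, $n$ constraints and diagonal Hessians, the optimal cost is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

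*2020 Mathematics Subject Classification.* 90C20, 90C25, 90C60, 68Q17.

*Key words and phrases.* convex quadratic programming, Eaves theorem, certificate of unboundedness, algebraic computation tree, border rank.

## 1. Introduction

We study the cost of proving that the problem

$$\begin{aligned}&\min\quad f_0(x)=x^TQ_0x+2(b^0)^Tx+\beta_0\\&\text{s.t.}\quad\ f_i(x)=x^TQ_ix+2(b^i)^Tx+\beta_i\le0,\quad i\in I=\{1,\dots,m\},\end{aligned}\tag{1.1}$$

is unbounded from below. Throughout, $x\in\mathbb R^n$, every $Q_i$ is positive semidefinite, and the feasible set is nonempty. Put $I_0=I\cup\{0\}$ and, for $J\subset I_0$,

$$R_J=\{v\in\mathbb R^n\mid Q_iv=0,\ (b^i)^Tv\le0,\ \forall\,i\in J\}.$$

If all constraints are linear, Eaves' theorem [8, 9] says that (1.1) is unbounded exactly when

$$(b^0)^Tv<0\quad\text{for some }v\in R_{I_0}.\tag{1.2}$$

In general, Nguyen, Nguyen and Sheu [13] proved that (1.1) is bounded exactly when some $J$ with $0\in J\subset I_0$ satisfies

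$$v\in R_J\quad\Longrightarrow\quad(b^i)^Tv=0,\quad\forall\,i\in J.\tag{1.3}$$

(We allow $J=\{0\}$, which covers objectives bounded from below on all of $\mathbb R^n$.)

Once $v$ is supplied, (1.2) is checked in one pass through the data. To prove unboundedness by (1.3), one has to exclude every $J$. We ask whether the criterion of [13] can be improved to one that is as cheap to check as (1.2). To cover criteria of any form, we use the following model.

A *format* consists of $n$, $m$ and a list of the entries of the $Q_i$ and $b^i$ that may be nonzero. Its *size* is $n+m$ plus the length of the list. Constraint $i$ is *nonlinear* if an entry of $Q_i$ is listed.

A *verifier* is a finite algebraic computation tree [1]. Its inputs are the data and finitely many further real numbers, the *certificate*. A node applies $+,-,\times$ or $/$ to inputs, earlier results or real constants, or branches on the sign of one of them. A leaf accepts or rejects, and division by zero rejects. The tree *verifies unboundedness* if an instance of the format is unbounded exactly when some certificate is accepted. Verifiers of boundedness are defined likewise. The *cost* is the length of the longest path. A product of two nonconstant operands, or a division by a nonconstant one, is called *nonscalar*. Finding the certificate is free.

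**Theorem 1.1** (Main result). *There are absolute constants $c>0$ and $k_0$ such that the following hold.*

(i) *A format of size $s$ with $k$ nonlinear constraints has a verifier of boundedness of cost $O(s)$ and a verifier of unboundedness of cost $O((k+1)s)$.*

(ii) *For all $s\ge k\ge k_0$ there is a format of size at most $s$, with at most $k$ nonlinear constraints, for which every verifier of unboundedness has cost at least $c\,s\log k$.*

Thus, in the worst case over formats, the linear cost of Eaves' theorem survives if and only if the number of nonlinear constraints stays bounded.

For dense separable problems we determine the exponent. Let $\mathcal D_n$ be the format with $m=n$, diagonal $Q_i$ and arbitrary $b^i$. Its size is $\Theta(n^2)$. Let $\omega$ be the exponent of matrix multiplication.

**Theorem 1.2.** *For $n\ge5$, every verifier of unboundedness for $\mathcal D_n$ performs at least $\frac16\lfloor n/5\rfloor^{\omega}$ nonscalar operations on some path. For every $\varepsilon>0$ there is such a verifier of cost $O(n^{\omega+\varepsilon})$.*

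So a criterion of cost $n^{2+o(1)}$ exists for $\mathcal D_n$ if and only if $\omega=2$. Both lower bounds use only instances with a linear objective, a strictly feasible origin, and fixed Hessians having at most one nonzero entry each.

Earlier work supplies the ideas for the upper bounds. The certificate of boundedness is a feasible point of the $l_p$ dual (see Terlaky [17]). The certificate of unboundedness records the rounds of the algorithm of Caron and Obuchowska [4]. We stack them into one system, as Ramana [14] and Liu and Pataki [12] do for facial reduction. For a convex polynomial over a polyhedron, one linear system of Eaves' kind still suffices [15].

In the other direction, examples such as Sturm's [16] show that facial reduction may need many rounds, but they do not exclude certificates of another kind. We know of no earlier superlinear lower bound for certifying unboundedness of (1.1). Lickteig [11] and Bürgisser, Karpinski and Lickteig [3] bounded the cost of problems of linear algebra from below by that of matrix multiplication, for trees without certificates. Theorem 1.2 needs more, since a certificate may contain, free of charge, the solution of any system of equations in the data.

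Our starting point is that a chain of parabolas lets (1.1) test a whole matrix identity, although its constraints contain only matrix–vector products. For Theorem 1.1 we build an identity with very many isolated solutions. For Theorem 1.2 we regularize the equations of an arbitrary verifier and differentiate them twice.

Section 2 presents the examples. Sections 3 and 4 prove the two theorems. Corollary 4.3 gives the consequences for the number and size of linear programs that decide boundedness.

## 2. Examples

The first example is built on Khachiyan's chain of parabolas (see [14]).

**Example 2.1.** Let $A\in\mathbb R^{r\times p}$, $B\in\mathbb R^{p\times d}$, $Z\in\mathbb R^{r\times d}$, and let $N\in\mathbb R^{p\times p}$ be strictly lower triangular. In the variables $x\in\mathbb R^d$, $y\in\mathbb R^p$, consider

$$\begin{aligned}\min\ -x_1\quad\text{s.t.}\quad&x_j^2-x_{j+1}\le1,\quad j=1,\dots,d-1,\\&\|y-Ny-Bx\|_\infty\le1,\qquad\|Ay-Zx\|_\infty\le1.\end{aligned}\tag{2.1}$$

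The second line stands for $2p+2r$ linear inequalities. With $T=A(\mathrm{Id}-N)^{-1}B$, we claim that

$$\text{(2.1) is unbounded}\quad\Longleftrightarrow\quad T=Z.\tag{2.2}$$

If $T=Z$, the point $x_j=t^{2^{j-1}}$, $y=(\mathrm{Id}-N)^{-1}Bx$ is feasible and has value $-t$ for every $t$.

If $T\ne Z$, let column $j$ be the last nonzero column of $T-Z$. Let $J$ consist of the objective, the first $j-1$ parabolas and all linear constraints. For $(x,y)\in R_J$, the parabolas give $x_1=\dots=x_{j-1}=0$. The linear constraints come in opposite pairs, so their linear parts vanish, and $(T-Z)x=0$. Hence $x_j=0$ too. Thus (1.3) holds and (2.1) is bounded.

**Example 2.2.** Take $d=p=r=q$ and $N=0$. Then (2.1) has $2q$ variables and $5q-1$ constraints, and it is unbounded exactly when $AB=Z$. For $q=\lfloor n/5\rfloor$, adding unused variables and constraints $-1\le0$ puts it in the format $\mathcal D_n$.

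**Example 2.3.** Take a directed acyclic graph without isolated nodes, with $d$ sources and complex edge weights $w_{uv}$. Give the sources the real values $x_1,\dots,x_d$. Give every other node $v$ the sum, over its incoming edges $uv$, of $w_{uv}$ times the value of $u$. The values at the sinks are $Wx$, where an entry of the *path matrix* $W$ is the sum, over all paths from a source to a sink, of the products of the weights.

List the real and imaginary parts of the values of the non-source nodes in topological order. The recursion becomes $y=Ny+Bx$. Let $A$ select the sinks, and identify a complex matrix $Z$ with its real and imaginary parts. By (2.2), the problem is unbounded exactly when $W=Z$. Its data are real affine functions of $(w,Z)$. Its format has size linear in the number of edges plus the number of entries of $Z$, and has $d-1$ nonlinear constraints.

## 3. Proof of Theorem 1.1

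We begin with the two certificates. The equivalence of (i), (ii) and (iii) below is known [13, 17]. We include it to keep the proof self-contained.

**Lemma 3.1.** *Suppose that at most $k$ of $Q_1,\dots,Q_m$ are nonzero, and let $d\ge\min\{k+1,n\}$. The following statements are equivalent.*

(i) *Problem* (1.1) *is unbounded from below.*

(ii) *There are no $\lambda_i\ge0$ and $u^i\in\mathbb R^n$ with*

$$\lambda_0=1,\qquad\sum_{i\in I_0}\lambda_i(b^i+Q_iu^i)=0.\tag{3.1}$$

(iii) *No $J$ with $0\in J\subset I_0$ satisfies* (1.3).

(iv) *There are $v^1,\dots,v^d\in\mathbb R^n$ such that, with $v^0=v^{d+1}=0$,*

$$\|Q_iv^j\|_1+(b^i)^Tv^{j-1}\le0\quad(i\in I_0,\ 1\le j\le d+1),\qquad(b^0)^Tv^d\le-1.\tag{3.2}$$

*Proof.* (i) $\Rightarrow$ (ii). Convexity gives $f_i(x)\ge2(b^i+Q_iu^i)^Tx+\beta_i-(u^i)^TQ_iu^i$. Under (3.1), the function $\sum_i\lambda_if_i$ is therefore bounded from below. It is at most $f_0$ on the feasible set.

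(ii) $\Rightarrow$ (iii). Suppose that $J$ satisfies (1.3). Apply Stiemke's lemma on $K=\bigcap_{i\in J}\ker Q_i$. It gives $\lambda_i>0$, $i\in J$, with

$$\sum_{i\in J}\lambda_ib^i\in K^\perp=\sum_{i\in J}\operatorname{range}Q_i.$$

Scaling, and putting $\lambda_i=0$ outside $J$, we obtain (3.1).

(iii) $\Rightarrow$ (iv). Let $J_1=I_0$. As long as $0\in J_j$, choose $p^j\in R_{J_j}$ with $(b^i)^Tp^j<0$ for as many $i\in J_j$ as possible, and put

$$J_{j+1}=\{i\in J_j\mid(b^i)^Tp^j=0\}.$$

Let $K_j=\bigcap_{i\in J_j}\ker Q_i$. By (iii), $p^1\neq0$, so $K_1\ne\{0\}$.

Suppose that $0\in J_{j+1}$ and $K_{j+1}=K_j$. For $v\in R_{J_{j+1}}$ and small $\tau>0$, the vector $p^j+\tau v$ lies in $R_{J_j}$ and keeps the strict inequalities of $p^j$. By maximality, $(b^i)^Tv=0$ for all $i\in J_{j+1}$, contrary to (iii). Hence $K_j$ grows at every step but the last, and each such step removes a constraint with $Q_i\ne0$. There are thus at most $\min\{k+1,n\}$ vectors $p^j$. Append zero vectors to have $d$ of them.

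Let $\ell=\ell(i)$ be the step at which $i$ is removed, with $\ell=\infty$ if it never is. Put $v^j=\sum_{h\le j}t^{d+1-h}p^h$ for $1\le j\le d$. For $j\le\ell$, both terms in the first inequality of (3.2) vanish. For $j>\ell$, their sum is

$$t^{d+1-\ell}(b^i)^Tp^\ell+O(t^{d-\ell}),$$

which is negative for large $t$. Since $\ell(0)\le d$, we also have $(b^0)^Tv^d\to-\infty$.

(iv) $\Rightarrow$ (i). By (3.2), $(b^i)^Tv^j\le0$ for all $i,j$. Now let $\ell(i)$ be the first $j$ at which this is strict, or $\infty$. Then $\ell(0)\le d$, and $Q_iv^j=0$ for $j\le\ell(i)$. So moving along $v^j$ leaves $f_i$ unchanged if $j<\ell(i)$, and decreases it linearly if $j=\ell(i)$.

Start at a feasible point and add sufficiently large multiples of $v^d,v^{d-1},\dots,v^1$, in this order. Every $f_i$ with $\ell(i)<\infty$ ends below any prescribed negative number, and the other $f_i$ do not change. □

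*Proof of Theorem 1.1*(i). Condition (3.1) can be checked with $O(s)$ operations, and (3.2) with $O(ds)$. Take $d=k+1$. □

For the lower bound we count connected components, following Ben-Or [1]. He showed that a subset of $\mathbb R^\nu$ defined by any number of equations and at most $h$ strict or weak inequalities, all of degree at most two, has at most $2\cdot3^{\nu+h-1}$ components.

**Lemma 3.2.** *Let the data of a family of instances depend affinely on a parameter in $\mathbb R^D$. If their format has a verifier of unboundedness of cost $h$, then the set $U$ of parameters of unbounded instances has at most $3^{D+5h}$ components.*

*Proof.* There are at most $3^h$ accepting paths. Each reads at most $2h$ coordinates of the certificate. Introduce a variable for each arithmetic result on the path. The path is then described in at most $D+3h$ variables by equations and at most $h$ inequalities of degree at most two; for a division we require the square of the divisor to be positive. This set has at most $3^{D+4h}$ components. The projections of all these components to $\mathbb R^D$ are connected, and their union is $U$. □

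Next we need an incidence matrix with a large minor. The trace argument below is of the kind used by Chazelle [5].

Let $L\ge3$ be prime and $P=L^4$. A *line* is one of the $P$ functions

$$\alpha(t)=(L-t)a+ta',\qquad a,a'\in\{0,\dots,L^2-1\}.$$

A *point* is an integer pair $(t,u)$ with $1\le t\le L-1$ and $0\le u<L^3$. There are fewer than $P$ points. Let $E_0$ be the $0/1$ matrix with a row for each line and a column for each point, whose entry is $1$ when $\alpha(t)=u$.

**Lemma 3.3.** *The matrix $E_0$ has a nonsingular square submatrix $E$ with*

$$\log_2|\det E|\ge\frac P{32}\log_2\frac{L-1}2-P.$$

*Proof.* Each line contains $L-1$ points, and two lines share at most one. Since $t$ and $L-t$ are coprime, the pairs $(a,a')$ of the lines through $(t,u)$ differ by multiples of $(t,t-L)$. As $\max\{t,L-t\}>L/2$, there are at most $2L$ such lines. Thus $G=E_0E_0^T$ satisfies

$$\operatorname{tr}G=P(L-1),\qquad\operatorname{tr}G^2\le P\big((L-1)^2+(L-1)(2L-1)\big)\le4P(L-1)^2.$$

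Let $r$ be the number of eigenvalues of $G$ that are at least $(L-1)/2$. Their sum is at least $P(L-1)/2$, so the Cauchy–Schwarz inequality gives $r\ge P/16$.

By the Cauchy–Binet formula, the sum of the squares of the $r\times r$ minors of $E_0$ is the $r$th elementary symmetric function of the eigenvalues of $G$. It is therefore at least $((L-1)/2)^{P/16}$. There are at most $4^P$ such minors, and we take one of largest absolute value. □

We now place $P$ copies of $E$ in a graph with only $O(P^2)$ edges. Lines were used as unique shortest paths by Coppersmith and Elkin [6]. The device of moving two coordinates alternately is due to Hesse [10].

**Lemma 3.4.** *There is a directed acyclic graph with $P$ sources, $P$ sinks and at most $2P^2$ edges that has the following property. In some affine space of pairs $(w,Z)$, of real dimension $2P^2$, the equation $W=Z$ has at least $|\det E|^P$ isolated solutions.*

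*Proof.* The nodes are integer pairs placed in layers $0,\dots,2L$. For two lines $\alpha,\gamma$, the *straight path* $(\alpha,\gamma)$ visits

$$(\alpha(t),\gamma(t))\ \text{ in layer }2t,\qquad(\alpha(t+1),\gamma(t))\ \text{ in layer }2t+1.$$

The graph is the union of these paths. An edge is determined by its layer, the line of the moving coordinate and the value of the resting coordinate. So there are at most $2L\cdot P\cdot L^3=2P^2$ edges. There are $P$ sources and $P$ sinks, and each source is joined to each sink by exactly one straight path. We index the entries of $W$ and $Z$ by $(\alpha,\gamma)$ accordingly.

Let the length $|e|$ of an edge be the square of the change in its moving coordinate. On any path from a source to a sink, each coordinate moves in $L$ steps with a prescribed sum. The sum of their squares is least only when they are equal. Hence the straight path is the unique shortest path between its ends. Denote its length by $|\alpha,\gamma|$.

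For each line $\alpha$ and each column $(t,u)$ of $E$, attach a complex variable $z_e=z_{\alpha,t,u}$ to the edge $e$ from $(\alpha(t),u)$ in layer $2t$ to $(\alpha(t+1),u)$. This edge exists because the column is nonzero. Two consecutive values determine a line, so these edges are distinct, and this edge lies on $(\alpha',\gamma)$ exactly when $\alpha'=\alpha$ and $\gamma(t)=u$.

Put $z_e=1$ on all other edges, and let $w_e=\varepsilon^{|e|}z_e$. The lengths are integers. So for every line $\alpha$ and every row $\gamma$ of $E$, the equation $W_{\alpha\gamma}=\varepsilon^{|\alpha,\gamma|}$ reads, for $\varepsilon>0$,

$$\prod_{(t,u)}z_{\alpha,t,u}^{\,E_{\gamma,(t,u)}}+\varepsilon\,g_{\alpha\gamma}(z,\varepsilon)=1,\tag{3.3}$$

where $g_{\alpha\gamma}$ is a polynomial. This is a square system in $z$.

At $\varepsilon=0$ it splits into $P$ monomial systems, one for each $\alpha$. By the Smith normal form of $E$, each has $|\det E|$ solutions with nonzero coordinates. Its Jacobian at such a solution is $E\operatorname{diag}(1/z_{\alpha,t,u})$, which is nonsingular. By the implicit function theorem, we can fix $\varepsilon>0$ so small that (3.3) has at least $|\det E|^P$ isolated solutions.

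Finally, fix $Z_{\alpha\gamma}=\varepsilon^{|\alpha,\gamma|}$ for the pairs occurring in (3.3). Let $z$ and the other entries of $Z$ vary. These are $P^2$ complex parameters in all. The equation $W=Z$ says that $z$ solves (3.3) and that the free entries of $Z$ are given polynomials in $z$. Its solution set is thus homeomorphic to that of (3.3). □

*Proof of Theorem 1.1*(ii). Take $M$ copies of the graph of Lemma 3.4, with independent parameters, and identify their corresponding sources. Example 2.3 gives a format with $P-1$ nonlinear constraints and size at most $c_1MP^2$, where $c_1\ge1$ is an absolute constant. There are $2MP^2$ real parameters, and the set $U$ has at least $|\det E|^{MP}$ isolated points. By Lemmas 3.2 and 3.3, the cost $h$ of any verifier of unboundedness satisfies

$$5h\ge MP\log_3|\det E|-2MP^2\ge c_2MP^2\log L$$

for an absolute $c_2>0$ and all sufficiently large $L$.

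Given $s\ge k\ge k_0$, use Bertrand's postulate to choose a prime $L$ between $\frac12(k/c_1)^{1/8}$ and $(k/c_1)^{1/8}$. Then $c_1P^2\le k\le s$. Put $M=\lfloor s/(c_1P^2)\rfloor$. The format has size at most $s$ and fewer than $k$ nonlinear constraints, while $MP^2\ge s/(2c_1)$. For $k_0$ large enough this gives $h\ge c\,s\log k$. □

## 4. Proof of Theorem 1.2

The *rank* of a bilinear map is the least number of terms $\varphi(X)\psi(Y)w$ that sum to it, where $\varphi,\psi$ are linear forms and $w$ is a vector. We use the following known fact:

> (F) If multiplication of real $q\times q$ matrices is a limit of bilinear maps of rank at most $r$, then $r\ge q^\omega$.

Indeed, its border rank over $\mathbb C$ is then at most $r$ by Alder's theorem. Border rank at most $r$ implies $q^\omega\le r$ by Bini's theorem, and $\omega$ is the same over $\mathbb R$ and $\mathbb C$. See [2, Chapters 15 and 20].

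We also use three standard properties of semialgebraic sets [7]:

- A semialgebraic map has a semialgebraic section over its image.
- A semialgebraic function on a cube is $C^2$ near almost every point.
- The members of a semialgebraic family of subsets of $\mathbb R$ have a bounded number of components.

**Lemma 4.1.** *Let $g_\varepsilon$ be functions on a cube $\Omega$, all taken from one semialgebraic family, that tend to $0$ in measure as $\varepsilon\to0$. Let $\partial g_\varepsilon$ be a fixed partial derivative, set to $0$ at points near which $g_\varepsilon$ is not $C^1$. Then the $\partial g_\varepsilon$ also lie in one semialgebraic family and tend to $0$ in measure.*

*Proof.* The first assertion follows from the Tarski–Seidenberg theorem. For $\delta,\tau>0$, consider the set where $|g_\varepsilon|\le\delta$ and $|\partial g_\varepsilon|\ge\tau$. It meets each line in the direction of differentiation in a number of intervals that is bounded independently of the line and of $\varepsilon,\delta,\tau$. On each interval $g_\varepsilon$ is $C^1$ and monotone, so the interval has length at most $2\delta/\tau$. Hence

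$$\operatorname{vol}\{|\partial g_\varepsilon|\ge\tau\}\le\operatorname{vol}\{|g_\varepsilon|>\delta\}+O(\delta/\tau).$$

Let $\varepsilon\to0$ and then $\delta\to0$. □

**Theorem 4.2.** *Let $\Phi(X,Y)$ be a real bilinear map. Suppose that a verifier accepts $(X,Y,Z)$ with some certificate exactly when $Z=\Phi(X,Y)$, and has at most $\mu$ nonscalar operations on each path. Then $\Phi$ is a limit of bilinear maps of rank at most $6\mu$.*

*Proof.* Write $\xi=(X,Y)$.

*Step 1: local equations.* On an accepting path, introduce a new coordinate for the result of each nonscalar operation. Every value on the path is then affine in $\xi$, $Z$, the certificate and the new coordinates. The path is described by affine equations, open conditions (strict signs and nonzero divisors), and at most $\mu$ equations

$$F_e:=g_eh_e-l_e=0,\qquad g_e,h_e,l_e\text{ affine}.$$

The projections of these finitely many semialgebraic sets cover the $\xi$-space. So one of them has interior points, and the corresponding set has a section that is continuous near some $\xi_0$.

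Fix this path. Its affine equations define an affine space that projects onto the $\xi$-space. Choose affine coordinates $(\xi,\eta)$ on it so that the section passes through $(\xi_0,0)$. On this space $Z$ is an affine function $\Gamma(\xi,\eta)$. The open conditions hold near $(\xi_0,0)$. Hence there are $\rho>0$ and a closed cube $\Omega$ around $\xi_0$ such that, for every $\xi\in\Omega$:

(a) if $\|\eta\|\le3\rho$ and $F(\xi,\eta)=0$, then $\Gamma(\xi,\eta)=\Phi(\xi)$;

(b) there is an $\eta$ with $\|\eta\|\le\rho$ and $F(\xi,\eta)=0$.

*Step 2: regularization.* The system $F=0$ may be singular at all its solutions, so we replace it by a nonsingular one. For $\varepsilon>0$, $\|a\|\le\rho$ and $\xi\in\Omega$, let $\eta_{\varepsilon,a}(\xi)$ be the lexicographically smallest global minimizer of

$$\|F(\xi,\eta)\|^2+\varepsilon\|\eta-a\|^2.$$

It is semialgebraic in $(\varepsilon,a,\xi)$. By (b), the minimum is at most $4\varepsilon\rho^2$. So the minimizer satisfies $\|\eta\|\le3\rho$ and $\|F\|^2\le4\varepsilon\rho^2$. By (a) and compactness,

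$$\Gamma(\xi,\eta_{\varepsilon,a}(\xi))\to\Phi(\xi)\quad\text{as }\varepsilon\to0,\text{ uniformly in }\xi\text{ and }a.\tag{4.1}$$

The minimizer also solves

$$\Psi_{\varepsilon,\xi}(\eta):=\eta+\varepsilon^{-1}\sum_eF_e\nabla_\eta F_e=a.$$

By the theorems of Sard and Fubini, for each $\varepsilon$ we can choose $a=a(\varepsilon)$, with $\|a\|\le\rho$, that is a regular value of $\Psi_{\varepsilon,\xi}$ for almost every $\xi$. Put $\eta_\varepsilon=\eta_{\varepsilon,a(\varepsilon)}$ and $\Gamma_\varepsilon(\xi)=\Gamma(\xi,\eta_\varepsilon(\xi))$.

Applying Lemma 4.1 twice to (4.1), we see that all second derivatives of $\Gamma_\varepsilon-\Phi$ tend to $0$ in measure. We can therefore choose interior points $\xi_\varepsilon\in\Omega$ such that $\eta_\varepsilon$ is $C^2$ near $\xi_\varepsilon$, the value $a(\varepsilon)$ is regular for $\Psi_{\varepsilon,\xi_\varepsilon}$, and

$$D^2\Gamma_\varepsilon(\xi_\varepsilon)\to D^2\Phi.\tag{4.2}$$

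*Step 3: the rank.* Put $\nu_e=F_e(\xi,\eta_\varepsilon(\xi))$. The function $\zeta(\xi)=(\eta_\varepsilon,\nu)$ solves

$$\nu_e-g_eh_e+l_e=0,\qquad\varepsilon(\eta-a)+\sum_e\big(\nu_eg_e\nabla_\eta h_e+\nu_eh_e\nabla_\eta g_e-\nu_e\nabla_\eta l_e\big)=0.\tag{4.3}$$

The gradients here are constant vectors. The only nonlinear terms are the products $g_eh_e$, $\nu_eg_e$ and $\nu_eh_e$. So the left side of (4.3) is an affine map plus at most $3\mu$ terms $\varphi_\iota\psi_\iota w_\iota$, with $\varphi_\iota,\psi_\iota$ affine in $(\xi,\zeta)$ and $w_\iota$ constant. Its Jacobian $H$ with respect to $\zeta$ is invertible at $\xi_\varepsilon$, because eliminating $\nu$ leaves $\varepsilon D\Psi_{\varepsilon,\xi_\varepsilon}$.

Let $\partial'$ and $\partial''$ denote total derivatives in the directions $(X,0)$ and $(0,Y)$. Applying both to (4.3) at $\xi_\varepsilon$ gives

$$\partial'\partial''\zeta=-\sum_\iota\big(\partial'\varphi_\iota\,\partial''\psi_\iota+\partial'\psi_\iota\,\partial''\varphi_\iota\big)H^{-1}w_\iota.$$

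Each factor with $\partial'$ is a linear form in $X$, and each factor with $\partial''$ is a linear form in $Y$. Thus this bilinear map has rank at most $6\mu$. Since $\Gamma$ is affine, the same holds for $\partial'\partial''\Gamma_\varepsilon(\xi_\varepsilon)$. By (4.2), these maps tend to $\partial'\partial''\Phi=\Phi(X,Y)$. □

*Proof of Theorem 1.2.* Let $q=\lfloor n/5\rfloor$. The data of Example 2.2 are affine in $(A,B,Z)$. So a verifier of unboundedness for $\mathcal D_n$ yields a verifier of $AB=Z$ with no additional nonscalar operations. Theorem 4.2 and (F) give $6\mu\ge q^\omega$.

For the upper bound, use Lemma 3.1 with $d=n$. Let $\delta^i\ge0$ be the diagonal of $Q_i$. Then $\|Q_iv^j\|_1=(\delta^i)^T|v^j|$, with absolute values taken entrywise. So (3.2) is checked by two products of an $(n+1)\times n$ matrix with an $n\times n$ matrix, and $O(n^2)$ further operations. □

We finish with linear programming. An *LP method* is a finite decision tree whose leaves answer "bounded" or "unbounded". Each node submits a system $Gw\le g$ whose coefficients, the entries of $(G,g)$, are affine in the data. It branches on whether the system is feasible and, if so, on the set of tight constraints at the solution returned. The answer must be correct whichever solutions are returned.

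**Corollary 4.3.** *Let $n\ge5$ and $q=\lfloor n/5\rfloor$. For every LP method for $\mathcal D_n$:*

(i) *the systems on some path have at least $q^\omega/6$ nonconstant coefficients in total;*

(ii) *the matrices $(G,g)$ on some path have at least $q^2$ rows and columns in total.*

*Conversely, a single system with $O(n^2)$ rows and columns suffices. So does a single system with $O(n^{\omega+\varepsilon})$ nonzero coefficients, for every $\varepsilon>0$.*

*Proof.* (i) For each system, a verifier can guess a solution $w$ or a Farkas vector $y\ge0$ with $y^TG=0$ and $y^Tg<0$. Checking it takes at most one nonscalar operation per nonconstant coefficient. Apply Theorem 1.2.

(ii) In Example 2.2 let $A=B=0$, so that only $Z=0$ is unbounded. Follow a path for $Z=0$, and fix a solution or a Farkas vector at each node. Require $Gw-g$, respectively $y^T(G,g)$, to keep its value. This imposes one homogeneous linear equation on $Z$ per row, respectively per column. Every $Z$ satisfying all these equations can follow the same path, so it is $0$. Hence there are at least $q^2$ equations.

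For the converse, take $d=n$ in (3.2), add variables $w^j$ with $-w^j\le v^j\le w^j$, and replace $\|Q_iv^j\|_1$ by $(\delta^i)^Tw^j$. This is an equivalent linear system with $O(n^2)$ rows and columns.

To make it sparse, form its two matrix products by a recursive bilinear algorithm with $O(n^{\omega+\varepsilon})$ operations [2, Chapter 15]. The linear forms in the data serve as coefficients. Every other operation is linear in the unknowns, and becomes one new variable and one equation with at most three nonzero coefficients. □

The iteration behind [4] can be run on $\mathcal D_n$ as follows. Start with $J=I_0$ and solve

$$\Big(\sum_{i\in J}Q_i\Big)v=0,\qquad(b^i)^Tv\le0\ \ (i\in J),\qquad\sum_{i\in J}(b^i)^Tv\le-1.$$

Delete the indices with $(b^i)^Tv<0$, and repeat until the system is infeasible or $0$ is deleted. This uses at most $n+1$ systems with $O(n)$ rows and columns each. By Corollary 4.3(ii), no LP method with systems of that size can lower their number by more than a constant factor.

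## 4. Concluding remarks

The two sides of the criterion in [13] have different costs. Boundedness can always be certified at linear cost. Unboundedness cannot, in the worst case, once the number of nonlinear constraints grows. For $\mathcal D_n$, its cost has the exponent of matrix multiplication.

Theorem 1.1 is superlinear unconditionally, whereas the lower bound in Theorem 1.2 is superlinear only if $\omega>2$. Both concern criteria that, like (1.2) and (1.3), are exact for all real data. They do not apply to randomized tests, or to tests that exploit a known bound on the bit length of integer data. For general formats, the gap between $s\log k$ and $sk$ remains open.
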